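# Learning Sparse Representations With an Arbitrary Prior Under the Sparse Eigenvalue Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—On an orthogonal design, sparse regression is a denoising problem, and prior knowledge of any kind can be used optimally. We determine how much of this survives on a fixed, correlated design with more features than samples.**

- **Statistically, a lower bound $\rho$ on the sparse eigenvalues is enough. Every squared-error guarantee for denoising at noise variance of order $\sigma^2/(n\rho)$ holds for regression, target by target, up to an absolute constant.**
- **Computationally, if the prior is available through its denoiser, the noise variance must be multiplied by the sparse condition number $\kappa$, and this is sufficient.**

**Sufficiency is proved for a randomized forward-backward algorithm that works with every prior. Necessity is unconditional and applies to every algorithm that makes polynomially many denoiser calls. As the restricted isometry constant tends to zero, a variant of the algorithm matches the Bayes risk with constants tending to one.**

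***Index Terms*—Bayes risk, denoising, forward-backward algorithms, oracle complexity, sparse eigenvalue condition.**

## I. Introduction

We observe

$$y=X\bar\beta+\xi, \tag{1}$$

where $X=[f_1,\dots,f_d]$ is a fixed $n\times d$ matrix, the target $\bar\beta$ has at most $k$ nonzero coefficients, and $\xi$ is noise of level $\sigma$. The case of interest is $d\gg n$. If $X^\top X/n$ were the identity and the noise were Gaussian, (1) would be equivalent to the *denoising problem*

$$v=\bar\beta+Z/\sqrt t,\qquad Z\sim N(0,I_d), \tag{2}$$

at *precision* $t=n/\sigma^2$.

Zhang [1] analyzed a forward-backward greedy algorithm, FoBa, assuming only normalized features and a lower bound on the sparse eigenvalues of $X$. When that bound is a constant, the squared error of FoBa has order $(k+\Delta k\ln d)\sigma^2/n$. Here $\Delta k$ counts the nonzero coefficients below the order $\sigma\sqrt{\ln d/n}$. This is finer than a minimax rate: it adapts to the target in the way that hard thresholding does in (2).

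The closing discussion of [1] asks for forward-backward methods that use knowledge beyond sparsity. The coefficients may be small, take few values, cluster along a tree, or follow a law learned from data. Each kind of knowledge has its own guarantees in (2), which leads to two questions.

- Which guarantees for (2) remain valid for (1) under the sparse eigenvalue condition?
- Given a routine that solves (2), can they be attained efficiently?

The answer to the first question is that all squared-error guarantees do, up to constants (Theorem 3.1 and Corollary 3.1). The answer to the second is that they can be attained for every prior, after the precision is divided by the ratio $\kappa$ of the upper to the lower sparse eigenvalue (Theorem 3.2). This loss cannot be avoided (Theorem 4.1). Thus the upper sparse eigenvalue is not needed statistically, but it is the price of using the prior as a black box.

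Earlier work falls into four groups.

- *Particular kinds of knowledge.* Large coefficients are exploited in [1], [21], and structured supports in [4]. Each such result transfers one denoising bound by an argument made for that bound.
- *Exponential weights.* PAC-Bayesian bounds [11] and their localized forms [8], [24] allow any prior and any design. They measure prior mass in the prediction norm, so their direct translation to (2) involves the upper sparse eigenvalue. They also use a regression posterior, which can be intractable even when denoising is easy [13].
- *Random designs.* Approximate message passing can use general denoisers [20], [6]. Posterior sampling is instance optimal [15], and it has recently been made efficient for the Bernoulli–Gaussian prior [17]. These analyses rely on a random measurement matrix.
- *Plug-and-play methods on fixed designs.* Recovery guarantees appear in [7], [19], [18], [22]. The results for compressive designs typically need a small restricted isometry constant and a denoiser that is Lipschitz or close to a projection.

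To our knowledge, no earlier result bounds the regression error by the denoising risk for all priors under a sparse eigenvalue condition, with or without computational constraints. We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{KL}$ for relative entropy.

## II. Priors and Denoisers

A *prior* is a nonzero Borel measure $\pi$ on the $k$-sparse vectors such that $\int e^{-t\|\theta\|^2}\pi(d\theta)<\infty$ for all $t>0$. Nothing else is assumed about its shape.

*Definition 2.1:* For $v\in R^d$ and $b>0$, let $\pi[v,b]$ be the probability measure proportional to $e^{-b\|\theta-v\|^2/2}\pi(d\theta)$. A *denoiser call* at $(v,b)$ returns a fresh sample from $\pi[v,b]$.

This is the posterior in (2). A call multiplies $\pi$ by a product of single-coordinate factors, so it is easy for many priors. For example, let $\pi$ be a finite-alphabet Markov chain or tree model, conditioned on having at most $k$ nonzero entries. Dynamic programming with a counter for the nonzero entries then implements a call in polynomial time.

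*Definition 2.2:* For a probability measure $\mu$ with finite second moment, let

$$M_\mu(t)=\mathbf E\,\|\bar\beta-\mathbf E[\bar\beta\mid v]\|^2$$

be the Bayes risk in (2) when $\bar\beta\sim\mu$. For a prior $\pi$ and $c\ge1$, define the *local complexity*

$$\Delta_\pi(\beta;t,c)=F_\beta(t)-F_\beta(ct),\qquad F_\beta(t)=\ln\int e^{-t\|\theta-\beta\|^2/2}\pi(d\theta).$$

Neither quantity depends on the design. The first controls the second on average.

*Proposition 2.1:* If $\pi$ and $\mu$ are probability measures and $\mu$ has finite second moment, then

$$\int\Delta_\pi(\beta;t,c)\,\mu(d\beta)\le ct\,M_\mu(t)+\mathrm{KL}(\mu\|\pi).$$

*Example 2.1:* The local complexity generalizes the quantity $k+\Delta k\ln d$ of [1]. Let $\pi=\sum_{|S|\le k}w^{|S|}\mathrm{Leb}_S$, where $\mathrm{Leb}_S$ is Lebesgue measure on the vectors supported in $S$ and $w\int e^{-tx^2/2}dx=1/d$. For $k$-sparse $\beta$,

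$$e^{F_\beta(t)}\le\prod_{j=1}^d\Big(e^{-t\beta_j^2/2}+\frac1d\Big),\qquad e^{F_\beta(ct)}\ge\prod_{j:\beta_j\ne0}\Big(e^{-ct\beta_j^2/2}+\frac1{d\sqrt c}\Big).$$

Call $j$ large if $t\beta_j^2\ge2\ln d$. Comparing the factors gives

$$\Delta_\pi(\beta;t,c)\le1+\sum_{j\text{ large}}\ln(2\sqrt c)+\sum_{j\text{ not large}}\min\Big\{\frac{ct\beta_j^2}2,\ \ln(d\sqrt c)\Big\}.$$

Large coefficients carry no factor $\ln d$, and very small ones cost only their squared size.

## III. Regression With an Arbitrary Prior

*Definition 3.1:* Let $\rho(s)$ and $\rho_+(s)$ be the infimum and supremum of $\|Xu\|^2/(n\|u\|^2)$ over nonzero $s$-sparse vectors $u$.

*Assumption 3.1:* In (1), $\bar\beta$ is $k$-sparse, $\|f_j\|^2\le n$ for all $j$, and $\mathbf Ee^{\langle w,\xi\rangle}\le e^{\sigma^2\|w\|^2/2}$ for all $w\in R^n$, where $\sigma>0$. If $\bar\beta$ is random, it is independent of $\xi$ and has finite second moment.

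The first theorem makes no assumption on $\rho_+$.

*Theorem 3.1:* Let Assumption 3.1 hold, and let the integer $s$ satisfy $8k\le(s-2k)\rho(s)$. Put $t=n\rho(s)/(128\sigma^2)$. For every prior $\pi$ there is an estimator $\hat\beta$ such that, for every $k$-sparse $\bar\beta$,

$$\mathbf E\|\hat\beta-\bar\beta\|^2\le\frac4t\,\Delta_\pi(\bar\beta;t,14).$$

In particular, if $\pi$ is a probability measure and $\bar\beta\sim\mu$, then

$$\mathbf E\|\hat\beta-\bar\beta\|^2\le56\,M_\mu(t)+\frac4t\,\mathrm{KL}(\mu\|\pi).$$

Since $\rho(s)\le1$, the condition on $s$ is implied by the condition $8(k+1)\le(s-2k)\rho(s)^2$ of [1, Theorem 3.2]. Because the theorem covers all priors, it also covers procedures that involve no prior.

*Corollary 3.1:* In the setting of Theorem 3.1, let $\xi\sim N(0,\sigma^2I_n)$. Take any estimator for (2) at precision $t$, and let $\mathcal R(\bar\beta)$ be its mean squared error at $\bar\beta$. Then there is an estimator for (1) with

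$$\mathbf E\|\hat\beta-\bar\beta\|^2\le56\,\mathcal R(\bar\beta)\quad\text{for every $k$-sparse }\bar\beta .$$

Hence every minimax bound, adaptive bound and oracle inequality for the mean squared error of $k$-sparse normal means holds on these designs.

On no design can the precision be raised above $n\rho(2k)/\sigma^2$. To see this, choose $k$-sparse $\theta,\theta'$ whose difference is a unit vector attaining $\rho(2k)$, and let $\pi$ be uniform on $\{a\theta,a\theta'\}$. As $a\to\infty$, the logarithm of the Bayes risk in (1) with Gaussian noise is asymptotic to $-a^2n\rho(2k)/(8\sigma^2)$. In contrast, $\ln M_\pi(t)$ is asymptotic to $-a^2t/8$.

We now turn to computation. The procedure in Fig. 1 keeps a list of $L$ sparse vectors, which we call atoms. The forward step asks the denoiser for a new atom, guided by the residual. The backward step removes an old atom, so the iterate is always $Lk$-sparse.

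```
Input:  X, y, a denoiser for π, and parameters L, N, ρ0, b
Output: β^(N)
let θ_1 = ... = θ_L = 0 and β^(0) = 0
for i = 0, 1, ..., N-1
    // forward step
    let v = β^(i) + X^T (y - X β^(i)) / (n ρ0)
    draw θ from π[v, b]
    // backward step
    draw j uniformly from {1, ..., L} and replace θ_j by θ
    let β^(i+1) = (θ_1 + ... + θ_L) / L
end
```
Fig. 1. Forward-backward sampling.

*Theorem 3.2:* Let Assumption 3.1 hold. Suppose that $\rho_0>0$, $\kappa\ge1$ and the integer $L\ge\max\{1,12(\kappa-1)\}$ satisfy

$$\rho((L+1)k)\ge\rho_0,\qquad\rho_+(2k)\le\kappa\rho_0. \tag{3}$$

Put $t=n\rho_0/(16\kappa\sigma^2)$ and run Fig. 1 with $b=4t$. For every prior $\pi$ and every $k$-sparse $\bar\beta$,

$$\mathbf E\|\beta^{(N)}-\bar\beta\|^2\le\frac3t\,\Delta_\pi(\bar\beta;t,4\kappa)+3\kappa e^{-N/(2L)}\|\bar\beta\|^2 .$$

In particular, if $\pi$ is a probability measure and $\bar\beta\sim\mu$, then

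$$\mathbf E\|\beta^{(N)}-\bar\beta\|^2\le12\kappa\,M_\mu(t)+\frac3t\,\mathrm{KL}(\mu\|\pi)+3\kappa e^{-N/(2L)}\mathbf E\|\bar\beta\|^2 .$$

The condition number may be arbitrarily large, and no Lipschitz property of the denoiser is needed. With $L=O(\kappa)$, the last term is at most $\eta\,\mathbf E\|\bar\beta\|^2$ after $O(\kappa\ln(\kappa/\eta))$ calls. The output has $O(\kappa k)$ nonzero entries, the order obtained in [3] for plain sparsity. The relative entropy term permits adaptation: mixing $J$ candidate priors costs only $3\ln J/t$.

For nearly isometric designs, the constants tend to one.

*Theorem 3.3:* Let $\xi\sim N(0,\sigma^2I_n)$, and let $\bar\beta\sim\pi$ be independent of $\xi$, where $\pi$ is a probability prior with bounded support. Suppose that $0<\epsilon\le1/20$ and

$$1-\epsilon^4\le\rho(2k)\le\rho_+(2k)\le1+\epsilon^4 .$$

Then $N$ iterations of Fig. 1 with $L=1$, followed by $\lceil1/\epsilon\rceil$ further calls, give an estimator with

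$$\mathbf E\|\hat\beta-\bar\beta\|^2\le(1+C\epsilon)\,M_\pi\big((1-3\epsilon)n/\sigma^2\big)+Ce^{-N/2}\,\mathbf E\|\bar\beta\|^2,$$

where $C$ is an absolute constant. Every estimator has risk at least $(1-\epsilon)M_\pi\big((1+\epsilon)n/\sigma^2\big)$.

The parameters and the final calls are specified in Appendix A.

## IV. Statistics Versus Computation

Theorem 3.1 reaches a precision of order $n\rho/\sigma^2$, while Theorem 3.2 reaches only $n\rho/(\kappa\sigma^2)$. The difference matters, because $M_\pi(t)$ can fall abruptly as $t$ grows. We show that every general-purpose algorithm has the same limitation.

A *black-box algorithm* knows $X,y,k,\sigma$ and may use randomness and unlimited computation. It learns about $\pi$ only through denoiser calls, made at adaptively chosen points $(v,b)$.

*Theorem 4.1:* Fix an integer $r\ge1$. For every sufficiently large integer $K$, put

$$n=K^{30},\qquad d=rn,\qquad k=(2r+1)K^5,\qquad s=K^6 .$$

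There is a design with $\|f_j\|^2=n$, $\rho(s)\ge1/2$ and $\rho_+(s)\le9r$ for which the following holds when $\xi\sim N(0,\sigma^2I_n)$. For every black-box algorithm making at most $e^{K/100}$ calls, there is a finitely supported probability prior $\pi$ such that, with $\bar\beta\sim\pi$,

$$M_\pi\Big(\frac{6400\,n}{r\sigma^2}\Big)\le e^{-K/2}\,\frac{\sigma^2}n,\qquad\text{but}\qquad\mathbf E\|\hat\beta-\bar\beta\|^2\ge\frac{rK}{200}\,\frac{\sigma^2}n .$$

These designs satisfy (3) with $\rho_0=1/2$, $\kappa=18r$ and $L=12\kappa$. Theorem 3.2 therefore reaches the precision $n/(576r\sigma^2)$. By Theorem 4.1 this is optimal up to an absolute constant, even if the factor in front of $M_\pi$ is allowed to be polynomial in $d$.

The designs also satisfy the condition of Theorem 3.1. For large $r$, that theorem shows that the Bayes risk of the same regression problem is at most $56e^{-K/2}\sigma^2/n$. The obstacle is therefore computational.

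A gap in the dependence on restricted eigenvalues was shown in [25], for estimators with $k$-sparse output and under a complexity assumption. Theorem 4.1 concerns a different model of computation. It is unconditional, it allows any output, and the lower eigenvalue stays constant.

## V. Discussion

The target-dependent bound of [1] is one case of a general principle. Under the sparse eigenvalue condition, regression inherits every squared-error guarantee of denoising. Forward-backward sampling makes the principle algorithmic, at the best precision that a black-box method can guarantee in terms of the two sparse eigenvalues.

The results have limits. They concern exactly sparse targets and squared error, so they do not replace the feature selection and approximation results of [1]. The algorithm needs an exact denoiser at the points it queries. We have not shown that the factor $12\kappa$ in front of $M_\mu$ is necessary. Finally, Theorem 4.1 does not exclude better algorithms for particular priors. FoBa, which needs no upper eigenvalue, is an example, and it would be useful to characterize the priors for which this is possible.

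## Appendix A. Proofs of Theorems

We first describe the ideas and their sources.

For Theorem 3.1 we avoid the likelihood, whose behavior depends on $\rho_+$. Each pair of candidates is compared by its own linear statistic, which imitates the log-likelihood ratio of (2). Building a posterior from pairwise tests is an idea of Baraud [5], and the localization argument follows [8], [24].

For Theorem 3.2 we use a potential that combines the error of the average atom with the average error of the atoms. A similar combination underlies greedy $Q$-aggregation [10].

For Theorem 4.1 we use a design with sparse rows. The data reveal the target essentially through $X^\top y$, which is an average of sparse vectors. Giving these vectors a tiny prior weight hardly changes the Bayes risk, but it diverts every denoiser call.

Throughout the appendices, we divide $X,y,\xi$ by $\sqrt n$ and measure coefficients in units of $\sigma/\sqrt n$. Then $\|f_j\|\le1$, the noise level is $1$, and $n/\sigma^2$ becomes $1$. We write $h=\theta-\bar\beta$, $h'=\theta'-\bar\beta$ and $F=F_{\bar\beta}$. We use the following consequence of Jensen's inequality, valid for probability measures $\nu,\pi$:

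$$\ln\int e^f d\pi\ge\int f\,d\nu-\mathrm{KL}(\nu\|\pi). \tag{4}$$

### A. Proof of Theorem 3.1

Let $\rho=\rho(s)$, so that $t=\rho/128$. With $w(\cdot)$ from Lemma B.1, define

$$T(\theta,\theta')=8t\,\big\langle w(\theta'-\theta),\ y-X(\theta+\theta')/2\big\rangle .$$

Write $X^\top w=h'-h+e$, where $w=w(\theta'-\theta)$. Then

$$T=4t(\|h\|^2-\|h'\|^2)-4t\langle e,h+h'\rangle+8t\langle w,\xi\rangle .$$

The vector $h+h'$ is $3k$-sparse, so

$$|\langle e,h+h'\rangle|\le\sqrt{3/8}\,\|h-h'\|\,\|h+h'\|\le\tfrac58(\|h\|^2+\|h'\|^2).$$

Also $(8t)^2\|w\|^2/2\le32t^2\|h-h'\|^2/\rho\le\frac t2(\|h\|^2+\|h'\|^2)$. Hence

$$\mathbf Ee^{T}\le e^{7t\|h\|^2-t\|h'\|^2},\qquad\mathbf Ee^{-T}\le e^{7t\|h'\|^2-t\|h\|^2}. \tag{5}$$

Put $p(\theta)=1/\int e^{T(\theta,\theta')}\pi(d\theta')$. Let $\hat\pi$ be the probability measure proportional to $p\,d\pi$, and let $\hat\beta$ be its mean. The bounds below show that both are well defined almost surely. By Jensen's inequality,

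$$\frac t2\|\hat\beta-\bar\beta\|^2\le\frac t2\int\|h\|^2d\hat\pi\le\ln\int e^{t\|h\|^2/2}p\,d\pi-\ln\int p\,d\pi. \tag{6}$$

Let $\nu=\pi[\bar\beta,14t]$, so that $d\pi=e^{F(14t)+7t\|h\|^2}d\nu$. Convexity of $1/x$ gives

$$p(\theta)\le e^{-F(14t)}\int e^{-T(\theta,\theta')-7t\|h'\|^2}\nu(d\theta').$$

By (5), $\mathbf Ep(\theta)\le e^{-F(14t)-t\|h\|^2}$. The first term on the right of (6) therefore has expectation at most $F(t)-F(14t)$.

For the second term, (5) and Jensen's inequality give $\mathbf E\ln p(\theta)\ge-7t\|h\|^2-F(2t)$. Consequently

$$\mathbf E\ln\int p\,d\pi\ge F(14t)+\int\big(\mathbf E\ln p+7t\|h\|^2\big)d\nu\ge F(14t)-F(2t).$$

Since $F(2t)\le F(t)$, the first claim follows from (6). The second follows from Proposition 2.1. ∎

### B. Proof of Corollary 3.1

We may ignore targets with $\mathcal R=\infty$. Fix a finite set $\mathcal T$ of targets and $\eta>0$. Consider the vectors $x\in R^{\mathcal T}$ for which some estimator has risk at most $56\mathcal R(\beta)+x_\beta$ at every $\beta\in\mathcal T$. They form a convex set, since estimators can be averaged.

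Suppose this set misses $\{x:\max_\beta x_\beta<\eta\}$. Separation then gives a probability measure $\mu$ on $\mathcal T$ under which every estimator has average risk at least $56\int\mathcal R\,d\mu+\eta\ge56M_\mu(t)+\eta$. This contradicts Theorem 3.1 with $\pi=\mu$.

Now fix a target $\beta_0$ and view estimators as elements of the space $L^2$ of the law of $y$ under $\beta_0$. Let $\mathcal C(\beta,\eta)$ be the set of those with risk at most $56\mathcal R(\beta)+\eta$ at $\beta$. It is convex. It is closed by Fatou's lemma, because the Gaussian laws of $y$ have the same null sets. Hence it is weakly closed, and the bounded set $\mathcal C(\beta_0,1)$ is weakly compact. We have shown that finitely many of these sets always intersect, so all of them do. ∎

### C. Proof of Theorem 3.2

Apply Lemma B.2 with $\gamma=1/2$ and $b=4t$, so that $6/(\gamma b)=3/t$. Since $b^2\kappa/\rho_0=t$, we have $\mathbf Ee^{(b/\rho_0)\langle\xi,Xh\rangle}\le e^{t\|h\|^2/2}$. Jensen's inequality gives $\mathbf E\Lambda(2t)\le F(t)$.

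The function $\Lambda(4\kappa t)$ is convex in $\xi$, and $\mathbf E\xi=0$. Thus $\mathbf E\Lambda(4\kappa t)\ge F(4\kappa t)$. This proves the first claim, and Proposition 2.1 gives the second. ∎

### D. Proof of Theorem 3.3

Put $\delta=\epsilon^4$ and $M=M_\pi(1-3\epsilon)$. We use the functions $I,G,S,V$ of Lemma C.2. All implied constants are absolute. If $1-3\epsilon\le a<c\le1$, convexity in $c$ and that lemma give

$$0\le V(a,c)\le S(a,c)\le2\,\frac{G(a,a)-G(a,c)}{c-a}\le2\,\frac{I(c^2/a)-I(a)}{c-a}\le3M. \tag{7}$$

*First stage.* Run Fig. 1 with $L=1$, $\rho_0=1-\delta$ and precision $b_0=1-2\epsilon$, and call the output $\theta_0$. Lemma B.2 applies with $\kappa=(1+\delta)/(1-\delta)$ and $\gamma=\epsilon$.

Put $c_0=(1-\epsilon)b_0$. For $2k$-sparse $u$, the variance of $(b_0/\rho_0)\langle\xi,Xu\rangle$ lies between $b_0^2\|u\|^2$ and $c_0\|u\|^2$. By Lemmas C.1 and C.2,

$$\mathbf E[\Lambda(c_0)-\Lambda(\kappa b_0)]\le G(c_0,c_0)-G(b_0^2,\kappa b_0)\le I(\kappa^2)-I(c_0)\le2\epsilon M .$$

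Therefore

$$U:=\mathbf E\|\theta_0-\bar\beta\|^2\le14M+(2/\epsilon)e^{-N/2}\mathbf E\|\bar\beta\|^2. \tag{8}$$

*Second stage.* Independently draw $b$ uniformly from $[1-2\epsilon,1-\epsilon]$, $g$ uniformly from $[\epsilon^2,2\epsilon^2]$, and $Z\sim N(0,I_d)$. Put $a=b-g$ and $w=\sqrt{a-b^2}$, so that $w^2\ge\epsilon/2$. Output the average of $\lceil1/\epsilon\rceil$ samples from

$$\nu=\pi\big[\theta_0+X^\top(y-X\theta_0)+(w/b)Z,\ b\big].$$

Condition on $(a,b)$. Put $u=\theta_0-\bar\beta$, $e=(I_d-X^\top X)u$, and

$$\Psi(x,c)=\mathbf E\ln\int\exp\Big(b\langle e,h\rangle+b\langle\xi,Xh\rangle+x\langle Z,h\rangle-\frac c2\|h\|^2\Big)d\pi .$$

This function is convex in each argument. At $(w,b)$, the integrand is proportional to $d\nu/d\pi$. Thus $\tilde S=-2\partial_c\Psi(w,b)$ equals $\mathbf E\int\|h\|^2d\nu$. Gaussian integration by parts in $Z$ shows that $\tilde V=w^{-1}\partial_x\Psi(w,b)$ is the expected trace of the covariance of $\nu$. The risk of the output is therefore at most $\tilde S-\tilde V+\epsilon\tilde S$.

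The vectors $u$, $h$ and $u-h$ are $2k$-sparse, so polarization gives $|\langle e,h\rangle|\le\frac{3\delta}2(\|u\|^2+\|h\|^2)$. Insert this bound and then apply Lemma C.1:

$$G(b^2+x^2-\delta,c+3\delta)-2\delta U\le\Psi(x,c)\le G(b^2+x^2+\delta,c-3\delta)+2\delta U .$$

Let $\zeta=\epsilon^3$, $w'=\sqrt{w^2-\zeta}$ and $D=M+U$. At the points $(w,b)$, $(w,b-\zeta)$ and $(w',b)$, the arguments of $G$ above lie in the region of (7). Hence $\Psi(x,c)=G(b^2+x^2,c)+O(\delta D)$ at these points. Convexity now yields

$$\tilde S\le\frac2\zeta[\Psi(w,b-\zeta)-\Psi(w,b)]=\int_0^1S(a,b-z\zeta)\,dz+O(\epsilon D),$$

$$\tilde V\ge\frac{w+w'}{w\zeta}[\Psi(w,b)-\Psi(w',b)]=\int_0^1V(a-z\zeta,b)\,dz+O(\epsilon D).$$

The second line uses $(w+w')/w=2+O(\epsilon^2)$.

Next we average over $(a,b)$. Shifting $a$ or $b$ by at most $\zeta$ changes their joint law by at most $2\epsilon$ in total variation. By (7), the risk is at most $\mathbf E(S-V)(a,b)+O(\epsilon D)$.

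For fixed $g$, we have $S-V=-2\frac{d}{db}G(b-g,b)$. With $b_1=1-\epsilon$, its average over $b$ is

$$\frac2\epsilon\big[G(b_0-g,b_0)-G(b_1-g,b_1)\big]\le\frac2\epsilon\Big[I\Big(\frac{b_1^2}{b_1-g}\Big)-I(b_0)\Big]\le(1+3\epsilon)M .$$

Together with (8), this proves the upper bound.

*Lower bound.* Let $I_X(x)$ be the mutual information between $\bar\beta$ and $\sqrt xX\bar\beta+\xi$. By [2, Theorem 1.7], applying a $1$-Lipschitz map to a random vector cannot increase the entropy of its sum with an independent standard Gaussian vector. After padding dimensions and extending maps by Kirszbraun's theorem, this gives

$$I((1-\delta)x)\le I_X(x)\le I((1+\delta)x).$$

By [12], $I_X$ is concave and $2I_X'(1)$ is the Bayes risk for estimating $X\bar\beta$. A Bayes risk is half the mean squared distance between two posterior samples. Thus the Bayes risk $B$ for estimating $\bar\beta$ satisfies $(1+\delta)B\ge2I_X'(1)$. With $x=(1+\epsilon)/(1-\delta)$,

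$$2I_X'(1)\ge2\,\frac{I_X(x)-I_X(1)}{x-1}\ge2\,\frac{I(1+\epsilon)-I(1+\delta)}{x-1}\ge\frac{(\epsilon-\delta)(1-\delta)}{\epsilon+\delta}M_\pi(1+\epsilon).$$

Since $\delta=\epsilon^4$, we obtain $B\ge(1-\epsilon)M_\pi(1+\epsilon)$. ∎

### E. Proof of Theorem 4.1

Take $X$ from Lemma B.3. Asymptotic notation refers to $K\to\infty$ with $r$ fixed.

*The prior.* Put $R^2=rK/100$ and $\ell=K^5$, and split the coordinates into $\ell$ equal blocks. Let $\lambda$ be the law of a vector with one nonzero entry $\pm R/\sqrt\ell$ in each block, where positions and signs are independent and uniform.

Let $\pi_0$ be the law of $g_1+g_2$, with independent summands defined as follows.

- $g_1=X^\top\omega/100$, where $\omega$ is a sum of $K$ independent uniformly chosen signed coordinate vectors of $R^n$.
- With probability $1/2$, $g_2$ is one quarter of a sample from $\lambda$. Otherwise it is $R/4$ times a uniformly chosen signed coordinate vector of $R^d$.

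Every row of $X$ has at most $2rK^4$ nonzero entries, so $g_1+g_2$ is $k$-sparse. Since $X^\top\omega$ is $s$-sparse, $\|X^\top\omega\|^2=\langle\omega,XX^\top\omega\rangle\le3\sqrt r\|\omega\|\|X^\top\omega\|$. Thus

$$\|X^\top\omega\|\le3\sqrt r\,\|\omega\|. \tag{9}$$

Draw $\beta_1,\dots,\beta_J$ independently from $\lambda$, where $J=\lceil e^{6K}\rceil$, and set

$$\pi=\frac{1-e^{-K}}J\sum_{i=1}^J\delta_{\beta_i}+e^{-K}\pi_0 .$$

By Hoeffding's inequality, all pairwise distances between the $\beta_i$ are at least $R$ with probability at least $1-J^2e^{-\ell/8}=1-o(1)$. In that case, decoding to the nearest $\beta_i$ in (2) at $t=6400/r$ fails with probability at most $Je^{-tR^2/8}+e^{-K}=O(e^{-K})$. The support of $\pi$ has diameter $O(K)$, so $M_\pi(t)\le e^{-K/2}$.

*Typical data.* Suppose now that $\bar\beta=\beta_1$. Let $\mathcal E$ be the event that

$$\|y\|_1\le n,\quad\|y\|^2\le1.1n,\quad\|X^\top y\|^2\le(1+1/K)d,\quad\|X^\top y\|_\infty\le K .$$

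It has probability $1-o(1)$. Indeed $\|X\bar\beta\|=O(\sqrt K)$, so the first, second and fourth conditions follow from standard Gaussian estimates. For the third, Lemma B.3 gives $\|X\|_{\rm op}^2\le2rK^4$. Hence $\|X^\top\xi\|^2$ has mean $d$ and variance $O(dK^4)$, and $\|X^\top X\bar\beta\|=O(K^5)$.

Define

$$z=\frac{R^2}dX^\top y,\qquad\|v\|_*=\max\big\{\|v\|_\infty,\sqrt{K/d}\,\|v\|\big\}.$$

*Claim 1:* If $v$ is a function of $y$ and of randomness independent of $(\bar\beta,\xi)$, then

$$\Pr\big(\mathcal E\text{ and }\langle v,\bar\beta-z\rangle>R\|v\|_*/4\big)\le e^{-K/40}.$$

The event excludes $v=0$, so we may rescale $v$ to have $\|v\|_*=K/(4R)$. The threshold is then $K/16$, and $R^2\|v\|^2/(2d)\le K/32$.

Let $\mathbf E_0$ refer to the law under which $y\sim N(0,I_n)$ is independent of $\bar\beta\sim\lambda$. The true law has density $\exp(\langle X^\top y,\bar\beta\rangle-\|X\bar\beta\|^2/2)$ with respect to it. With $w=X^\top y+v$, the probability in the claim is at most

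$$\mathbf E_0\,\mathbf 1_{\mathcal E}\exp\big(\langle w,\bar\beta\rangle-\langle v,z\rangle-K/16-\rho(s)R^2/2\big). \tag{10}$$

On $\mathcal E$ we have $R\|w\|_\infty/\sqrt\ell=o(1)$ and $R^2\|w\|^2/d=O(K)$. Therefore

$$\ln\int e^{\langle w,\beta\rangle}\lambda(d\beta)\le\frac\ell d\sum_j\Big(\cosh\frac{Rw_j}{\sqrt\ell}-1\Big)=\frac{R^2\|w\|^2}{2d}+o(K)\le\frac{R^2}2+\langle v,z\rangle+\frac K{32}+o(K).$$

Since $\rho(s)=1-o(1)$, the quantity (10) is at most $e^{-K/32+o(K)}$. This proves Claim 1.

*Claim 2:* On $\mathcal E$, for every $v$ and every $b>0$,

$$\ln\int e^{b\langle v,\theta\rangle-b\|\theta\|^2/2}\pi_0(d\theta)\ge b\big[\langle v,z\rangle+R\|v\|_*/4-R^2/2\big]-3K-1 .$$

We apply (4) after changing the laws of $g_1$ and $g_2$.

Let each summand of $\omega$ equal $\mathrm{sign}(y_i)$ times the $i$th coordinate vector with probability $|y_i|/n$, and let it be uniform with the remaining probability. Its mean is $y/n$. If $p$ is its probability vector, its relative entropy from the uniform law is at most $\ln(2n\|p\|^2)\le\ln(4\|y\|^2/n+2)<2$. Under this law, $\mathbf Eg_1=KX^\top y/(100n)=z$ and $\mathbf E\|\omega\|^2\le2K$. By (9), $\mathbf E\|g_1\|^2\le R^2/4$.

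Next we arrange that $\mathbf E\langle v,g_2\rangle=R\|v\|_*/4$, at relative entropy at most $K+1$. If $\|v\|_*=\|v\|_\infty$, use the best signed coordinate vector, which costs at most $\ln(4d)\le K$. Otherwise use the branch given by $\lambda$, keep the positions uniform, and give the sign at position $j$ the mean

$$x_j=\sqrt{Kd/\ell}\ \frac{v_j}{\|v\|},\qquad|x_j|\le K/\sqrt\ell\le1 .$$

This gives the required mean, and costs at most $\ln2+(\ell/d)\sum_jx_j^2=\ln2+K$.

Finally $\|g_2\|=R/4$, so $\mathbf E\|g_1+g_2\|^2\le R^2$. The total relative entropy is at most $3K+1$, and Claim 2 follows.

*The algorithm never sees the target.* Let $\pi'$ be $\pi$ with the term for $\beta_1$ removed. A call to $\pi$ can be simulated by returning $\beta_1$ with its posterior weight $p(v,b)$, and otherwise calling $\pi'$.

Run the algorithm with $\pi'$. Its queries and its output are then functions of $y$ and of independent randomness. By Claim 1 and a union bound, with probability $1-o(1)$ the event $\mathcal E$ holds and all these vectors satisfy

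$$\langle v,\beta_1\rangle\le\langle v,z\rangle+R\|v\|_*/4. \tag{11}$$

For such queries, Claim 2 gives $p(v,b)\le J^{-1}e^Ke^{3K+1}\le e^{1-2K}$. The runs with $\pi$ and $\pi'$ can therefore be coupled to agree with probability $1-o(1)$.

We have $\|z\|=o(R)$ and $\|v\|_*\le\|v\|$. Thus (11), applied to the output, gives $\langle\hat\beta,\beta_1\rangle\le R\|\hat\beta\|/3$. Hence $\|\hat\beta-\beta_1\|^2\ge8R^2/9$.

By symmetry, the same bound holds with probability $1-o(1)$ over the choice of $\pi$, the target $\bar\beta\sim\pi$, the noise and the algorithm. Some realization of $\pi$ therefore has both $M_\pi(6400/r)\le e^{-K/2}$ and risk at least $R^2/2=rK/200$. ∎

## Appendix B. Properties of the Design and the Algorithm

The first lemma uses Maurey's sampling argument, in the manner of [16].

*Lemma B.1:* Suppose $8k\le(s-2k)\rho$, where $\rho=\rho(s)$. For every $2k$-sparse $v$ there is $w(v)\in R^n$ with

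$$\|w(v)\|\le\|v\|/\sqrt\rho,\qquad\|X^\top w(v)-v\|_\infty\le\|v\|/\sqrt{8k}.$$

*Proof:* Let $S$ be the support of $v$, let $m=s-2k$, and fix $u\in R^d$. Sample $m$ coordinates outside $S$ independently, with probabilities proportional to $|u_j|$. Let $z$ be the sum of the corresponding coordinate vectors, with the signs of $u$, multiplied by $\|u_{S^c}\|_1/m$. If $u_{S^c}=0$, take $z=0$.

Then $\mathbf Ez=u_{S^c}$, and $u_S+z$ is $s$-sparse. Since $\|f_j\|\le1$,

$$\rho\|u_S\|^2\le\mathbf E\|X(u_S+z)\|^2\le\|Xu\|^2+\|u\|_1^2/m .$$

It follows that $\langle v,u\rangle\le\|v\|\big(\|Xu\|/\sqrt\rho+\|u\|_1/\sqrt{8k}\big)$ for all $u$. The right side is the support function of the compact convex set

$$\big\{X^\top w+e:\ \|w\|\le\|v\|/\sqrt\rho,\ \|e\|_\infty\le\|v\|/\sqrt{8k}\big\}.$$

Hence $v$ belongs to this set. Choosing $w$ of least norm makes $w(v)$ a Borel function. ∎

The next lemma holds for every fixed noise vector.

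*Lemma B.2:* Let $0<\gamma<1$, and let (3) hold with $L\ge\max\{1,6(\kappa-1)/\gamma\}$. Define

$$\Lambda(c)=\ln\int\exp\Big(\frac b{\rho_0}\langle\xi,Xh\rangle-\frac c2\|h\|^2\Big)d\pi .$$

With expectation over the randomness in Fig. 1 only,

$$\mathbf E\|\beta^{(N)}-\bar\beta\|^2\le\frac6{\gamma b}\big[\Lambda((1-\gamma)b)-\Lambda(\kappa b)\big]+\frac{3\kappa}{2\gamma}e^{-N/(2L)}\|\bar\beta\|^2 .$$

*Proof:* Let $q(u,u')=\langle Xu,Xu'\rangle/\rho_0-\langle u,u'\rangle$ and $q(u)=q(u,u)$. By (3), $q(u)\ge0$ for $(L+1)k$-sparse $u$, and $q(u)\le(\kappa-1)\|u\|^2$ for $2k$-sparse $u$.

Condition on the current atoms, and put

$$u=\beta^{(i)}-\bar\beta,\qquad H=\frac1L\sum_j\|\theta_j-\bar\beta\|^2,\qquad W=\frac2b\big[\Lambda((1-\gamma)b)-\Lambda(\kappa b)\big]\ge0 .$$

With respect to $\pi$, the new atom has density

$$\frac1A\exp\Big(\frac b{\rho_0}\langle\xi,Xh\rangle-bq(u,h)-\frac b2\|h\|^2\Big),$$

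where $A$ is the normalizing constant. The vector $u-h=\beta^{(i)}-\theta$ is $(L+1)k$-sparse. Therefore $2q(u,h)\le q(u)+q(h)\le q(u)+(\kappa-1)\|h\|^2$, and so

$$\ln A\ge\Lambda(\kappa b)-bq(u)/2 .$$

We also have the identity $\mathbf E\exp\big(bq(u,h)+\gamma b\|h\|^2/2\big)=e^{\Lambda((1-\gamma)b)}/A$. Writing $x=\mathbf E\|h\|^2$, Jensen's inequality gives

$$2\,\mathbf Eq(u,h)+\gamma x\le q(u)+W. \tag{12}$$

After the backward step, $u^+=u+(\theta-\theta_j)/L$. Since $j$ is uniform, $\mathbf Eq(u,\theta_j-\bar\beta)=q(u)$ and $\mathbf Eq(\theta-\theta_j)\le2(\kappa-1)(x+H)$. By (12) and the condition on $L$,

$$\begin{aligned}\mathbf Eq(u^+)&\le q(u)+\frac2L\big[\mathbf Eq(u,h)-q(u)\big]+\frac{\gamma(x+H)}{3L}\\&\le\Big(1-\frac1L\Big)q(u)+\frac1L\Big(W-\frac{2\gamma}3x+\frac\gamma3H\Big).\end{aligned}$$

Moreover $\mathbf EH^+=(1-1/L)H+x/L$. For the potential $P=q(u)+2\gamma H/3$, the terms in $x$ cancel. As $q(u)\ge0$, we obtain

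$$\mathbf EP^+\le\Big(1-\frac1{2L}\Big)P+\frac WL .$$

Initially $P\le\kappa\|\bar\beta\|^2$. After $N$ steps, $\mathbf EP\le2W+\kappa e^{-N/(2L)}\|\bar\beta\|^2$. The lemma follows from $\|u\|^2\le H\le3P/(2\gamma)$. ∎

The design in Theorem 4.1 is the adjacency matrix of a random lossless expander.

*Lemma B.3:* Take the parameters of Theorem 4.1, and put $m=K^4$. For large $K$, there is an $n\times d$ matrix with entries in $\{0,m^{-1/2}\}$ that has $m$ nonzero entries in each column and at most $2rm$ in each row. It satisfies $\rho(s)=1-o(1)$, $\rho_+(s)\le9r$ and $\|X\|_{\rm op}^2\le2rm$.

*Proof:* Split the rows into $m$ equal groups. Let each column choose one row from each group, independently and uniformly. By the Chernoff bound, with probability $1-o(1)$ no row is chosen more than $2rm$ times.

A given set of $j\le s$ columns meets fewer than $(m-2)j$ rows with probability at most

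$$\binom{jm}{2j}(sm/n)^{2j}\le(2sm^2/n)^{2j}.$$

Since $d(2sm^2/n)^2=4r/K^2$, with probability $1-o(1)$ no such set exists. Fix a matrix with both properties.

Let $S$ be a set of $s$ columns. By Hall's theorem, we can assign to each column in $S$ exactly $m-2$ of its rows, with no row assigned twice. Write $X_S=X'+X''$, where $X'$ keeps the assigned entries. Then $X'^\top X'=(1-2/m)I_s$, and $X''$ has two nonzero entries in each column.

The squared operator norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum. This gives $\|X\|_{\rm op}^2\le2rm$ and $\|X''\|_{\rm op}^2\le4r$. Hence $\rho_+(s)\le(1+2\sqrt r)^2\le9r$.

Each column of $X'^\top X''$ has norm at most $2/m$, so $\|X'^\top X''\|_{\rm op}\le2\sqrt s/m=2/K$. For $u\in R^S$,

$$\|u\|\,\|X_Su\|\ge\langle X'u,X_Su\rangle\ge(1-2/m-2/K)\|u\|^2 .$$

Thus $\rho(s)=1-o(1)$. ∎

## Appendix C. Properties of Gaussian Denoising

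Comparisons between mutual information and integrals such as $F_\beta$ go back to Haussler and Opper [14]. Posterior resampling is used for a related purpose in [23].

*Proof of Proposition 2.1:* Assume $\mathrm{KL}(\mu\|\pi)<\infty$. Let $\beta\sim\mu$ and $v=\beta+Z/\sqrt t$, and let $I<\infty$ be their mutual information. Write $p_\beta,p_\pi,p_\mu$ for the densities of the observation under $\delta_\beta,\pi,\mu$. By convexity in $Z$,

$$F_\beta(t)\le\mathbf E_Z\ln\int e^{\sqrt t\langle Z,\theta-\beta\rangle-t\|\theta-\beta\|^2/2}\pi(d\theta)=\mathbf E_Z\ln\frac{p_\pi(v)}{p_\beta(v)} .$$

Averaging gives $\mathbf EF_\beta(t)\le-I-\mathrm{KL}(p_\mu\|p_\pi)\le-I$.

Next apply (4) with $\nu=\mu[v,t]$. We have $\mathbf E\int\|\theta-\beta\|^2d\nu=2M_\mu(t)$ and $\mathbf E\,\mathrm{KL}(\nu\|\pi)=I+\mathrm{KL}(\mu\|\pi)$. Hence

$$\mathbf EF_\beta(ct)\ge-ctM_\mu(t)-I-\mathrm{KL}(\mu\|\pi).$$

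Subtracting proves the proposition. ∎

The following is the standard smooth form of the Sudakov–Fernique inequality [9].

*Lemma C.1:* Let $\nu$ be a nonzero finite measure with bounded support. Let $g,g'$ be centered Gaussian vectors with covariances $\Sigma,\Sigma'$. If $u^\top\Sigma u\le u^\top\Sigma'u$ for every difference $u$ of two support points, then

$$\mathbf E\ln\int e^{\langle g,\theta\rangle}d\nu\le\mathbf E\ln\int e^{\langle g',\theta\rangle}d\nu .$$

*Proof:* Take $g,g'$ independent and interpolate along $\sqrt{1-x}\,g+\sqrt x\,g'$. By Gaussian integration by parts, the derivative in $x$ is $\frac14\mathbf E\,u^\top(\Sigma'-\Sigma)u$, where $u$ is the difference of two independent samples from the tilted measure. This is nonnegative. ∎

*Lemma C.2:* Let $\pi$ be a probability measure with bounded support, and let $\bar\beta\sim\pi$. Let $I(t)$ be the mutual information in (2), and define

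$$G(a,c)=\mathbf E\ln\int e^{\sqrt a\langle Z,h\rangle-c\|h\|^2/2}d\pi,\qquad S=-2\partial_cG,\qquad V=2\partial_aG .$$

For $a,c>0$ the following hold.

1. $I(t')-I(t)\le(t'-t)M_\pi(t)/2$ for $t'\ge t$, and $M_\pi$ is nonincreasing.
2. $G$ is convex in $c$, and $0\le V\le S$.
3. $G(c,c)=-I(c)$, and $G(a,c)\ge-I(c^2/a)$.

*Proof:* The function $M_\pi$ is nonincreasing because noise can be added to an observation. Part 1 then follows from the identity $I'=M_\pi/2$ of [12].

Convexity in $c$ holds for any log-Laplace transform. Under the tilted measure, $S$ is the expected second moment of $h$. By integration by parts, $V$ is the expected trace of its covariance. This proves part 2.

For part 3, let $v=\bar\beta+Z/\sqrt t$ with $t=c^2/a$. The exponent in $G$ equals $(c/t)\ln[p_\theta(v)/p_{\bar\beta}(v)]$, which gives $G(c,c)=-I(c)$. In general, apply (4) with $\nu=\pi[v,t]$. If $\theta\sim\nu$, then $(\theta,v)$ and $(\bar\beta,v)$ have the same law, so the exponent has mean zero. Since $\mathbf E\,\mathrm{KL}(\nu\|\pi)=I(t)$, we obtain $G(a,c)\ge-I(t)$. ∎
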